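# A short proof of strong convergence of an adaptive inertial algorithm for bilevel variational inequalities with pseudomonotone multivalued operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Lei, Long and Jiang proved that their adaptive inertial algorithm converges strongly to the solution of a bilevel variational inequality in a real Hilbert space. In their setting the lower problem is solvable, its multivalued operator is pseudomonotone, Lipschitz continuous and sequentially weakly upper semicontinuous with closed convex values, and the upper operator is strongly monotone and Lipschitz continuous. We give a short, self-contained proof of this theorem under the same hypotheses and parameter conditions. Weak limits are identified by one orthogonal projection, without Minty's lemma. Strong convergence then follows from one recursion, with no preliminary bound on the iterates and no lemma of Maingé or Saejung–Yotkaew type.

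**Keywords** Bilevel variational inequality · Pseudomonotone multivalued operator · Inertial algorithm · Strong convergence

**Mathematics Subject Classification (2010)** 47H05 · 47J20 · 47J25 · 90C25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For a multivalued operator $A:H\to2^H$, put

$$VI(C,A)=\{z\in C:\ \text{there is } u\in A(z) \text{ with } \langle u,x-z\rangle\ge0 \text{ for all } x\in C\}.\tag{1.1}$$

Given also $F:H\to H$, the bilevel problem asks for $p\in VI(C,A)$ such that

$$\langle F(p),x-p\rangle\ge0,\quad\forall x\in VI(C,A).\tag{1.2}$$

Many algorithms for (1.2) follow a projection step for the lower problem by a steepest descent step of Yamada's type [2]. The projection step studied here combines the projection and contraction method [3] with the subgradient extragradient method [4], as in [5, 6]. Related bilevel schemes for single-valued $A$ appear in [7, 8], and Halpern methods for multivalued $A$ in [9]. Wang, Lei, Long and Jiang [1] proposed an inertial scheme for multivalued $A$ that uses no Lipschitz or strong monotonicity constants. Their main result [1, Theorem 3.1] is its strong convergence under Assumptions 3.1–3.2 below.

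Their proof, the only one of this theorem known to us, follows a standard pattern. It identifies weak limits by perturbing test points, as in Vuong [10], and then applies Minty's argument. It bounds the iterates by a contraction estimate. Finally it invokes the lemma of Saejung and Yotkaew [11], a packaged form of Maingé's subsequence technique [12]. One could instead try to reduce the theorem to general results on strongly quasinonexpansive sequences, such as those in [13, 14]. This would move the last two stages into a quoted theorem, while the analysis of the projection step and of weak limits would remain.

This paper removes several of these stages, by means of two observations.

- Suppose that $w_n\rightharpoonup\bar z$, $u_n\in A(w_n)$ and $u_n\rightharpoonup u\in A(\bar z)$. Projecting $w_n$ onto $\bar z+u^\perp$ moves it by a distance tending to zero, and pseudomonotonicity applies directly at the projected point. This shows that, for approximate solutions $w_n$, the vector $u$ itself satisfies (1.1).
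- In the recursion for $\|x_n-p\|^2$ we keep two negative terms in the remainder: part of the strong monotonicity term, and the decrease produced by the projection step. Along any subsequence where the remainder is positive, the first gives boundedness and the second forces the residual to zero.

The algorithm and the theorem belong to [1], and only the proof is offered as new. Remark 3.2 credits the earlier ideas that it uses.

Section 2 collects notation and elementary facts. Section 3 states the algorithm and proves the theorem, and Section 4 concludes.

## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_D$ for the metric projection onto a nonempty closed convex set $D$.

**Definition 2.1** Let $A:H\to2^H$ have nonempty closed convex values, and let $F:H\to H$.

(i) $A$ is *pseudomonotone* if $\langle v,x-y\rangle\ge0$ implies $\langle u,x-y\rangle\ge0$ whenever $x,y\in H$, $u\in A(x)$ and $v\in A(y)$.

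(ii) $A$ is *$L_1$-Lipschitz continuous* if the Hausdorff distance between $A(x)$ and $A(y)$ is at most $L_1\|x-y\|$ for all $x,y\in H$. In particular,

$$\|u-P_{A(y)}(u)\|\le L_1\|x-y\|,\quad\forall u\in A(x).\tag{2.1}$$

(iii) $F$ is *$\beta$-strongly monotone* and *$L_2$-Lipschitz continuous*, with $\beta,L_2>0$, if for all $x,y\in H$

$$\langle F(x)-F(y),x-y\rangle\ge\beta\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L_2\|x-y\|.$$

**Lemma 2.1** [15] *The projection $P_D$ is nonexpansive, and $\langle x-P_D(x),y-P_D(x)\rangle\le0$ for all $x\in H$ and $y\in D$.*

**Lemma 2.2** [16] *Suppose that $a_n\ge0$, $s_n\in[0,1]$ and $a_{n+1}\le(1-s_n)a_n+s_nc_n$ for all large $n$. If $\sum s_n=\infty$ and $\limsup c_n\le0$, then $a_n\to0$.*

*Proof* Given $\varepsilon>0$, we have $a_{n+1}-\varepsilon\le(1-s_n)(a_n-\varepsilon)$ from some index $m$ on. Since $\prod_{n\ge m}(1-s_n)=0$, it follows that $\limsup a_n\le\varepsilon$. □

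## 3 Main results

The following hypotheses and algorithm are those of [1]. They are in force throughout this section.

**Assumption 3.1**

(i) $VI(C,A)\ne\emptyset$.

(ii) $A$ has nonempty closed convex values and is pseudomonotone and $L_1$-Lipschitz continuous on $H$.

(iii) Whenever $x_k\rightharpoonup x$ and $u_k\in A(x_k)$, some subsequence of $\{u_k\}$ converges weakly to an element of $A(x)$.

(iv) $F$ is $\beta$-strongly monotone and $L_2$-Lipschitz continuous.

**Assumption 3.2** The sequences $\{\epsilon_n\},\{\gamma_n\},\{p_n\},\{q_n\},\{q_n'\}$ are positive, and

(i) $\gamma_n<1$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\epsilon_n/\gamma_n\to0$;

(ii) $\sum p_n<\infty$, $q_n,q_n'\ge1$, $q_n\to1$ and $q_n'\to1$.

**Algorithm 3.1** Fix $x_0,x_1\in H$ and parameters

$$0<\mu<\mu'<1,\quad0<\delta<\delta'<\frac2{\mu'},\quad\frac{\delta'}2<\tau<\frac1{\mu'},\quad0<\alpha<1,\quad\gamma>0,\quad\lambda_1>0.$$

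For $n=1,2,\dots$ carry out the following steps.

*Step 1.* Pick $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, and set $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

*Step 2.* Pick $u_n\in A(w_n)$, and set

$$y_n=P_C(w_n-\tau\lambda_nu_n),\qquad v_n=P_{A(y_n)}(u_n),\qquad d_n=w_n-y_n-\tau\lambda_n(u_n-v_n).$$

*Step 3.* Set $z_n=P_{T_n}(w_n-\lambda_n\eta_nv_n)$, where

$$T_n=\{x\in H:\langle w_n-\tau\lambda_nu_n-y_n,x-y_n\rangle\le0\},\qquad\eta_n=\delta q_n'\frac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2}\ \text{ if } d_n\neq0.$$

If $d_n=0$, take $\eta_n\in\big[\delta\frac{1-\tau\mu'}{(1+\tau\mu')^2},\frac{\delta'}{1-\tau\mu'}\big]$.

*Step 4.* Set $x_{n+1}=z_n-\gamma\gamma_nF(z_n)$ and

$$\lambda_{n+1}=\begin{cases}\min\Big\{\mu q_n\dfrac{\|w_n-y_n\|}{\|u_n-v_n\|},\ \lambda_n+p_n\Big\},&u_n\ne v_n,\\[2mm]\lambda_n+p_n,&u_n=v_n.\end{cases}$$

We measure progress relative to the set

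$$M=\{z\in C:\ \langle v,y-z\rangle\ge0\ \text{ for all } y\in C,\ v\in A(y)\}.$$

It is closed and convex by its definition. Pseudomonotonicity gives $VI(C,A)\subset M$, so $M\neq\emptyset$. The reverse inclusion will not be needed.

For $s=\beta/L_2^2$, expanding the square gives

$$\|(I-sF)(x)-(I-sF)(y)\|^2\le(1-\beta^2/L_2^2)\|x-y\|^2.$$

Hence $P_M(I-sF)$ is a contraction. Let $p\in M$ be its fixed point. By Lemma 2.1,

$$\langle F(p),x-p\rangle\ge0,\quad\forall x\in M.\tag{3.1}$$

We keep this $p$ from now on and write

$$\Delta_n=\|w_n-p\|^2-\|z_n-p\|^2.$$

**Lemma 3.1** *The sequence $\{\lambda_n\}$ has a positive limit, and for all large $n$*

$$\|d_n-(w_n-y_n)\|\le\tau\mu'\|w_n-y_n\|.\tag{3.2}$$

*Proof* By (2.1), $\lambda_{n+1}\ge\min\{\mu/L_1,\lambda_n\}$, so $\inf\lambda_n>0$. As $\lambda_n+\sum_{k\ge n}p_k$ is nonincreasing, $\{\lambda_n\}$ converges. Step 4 gives $\lambda_{n+1}\|u_n-v_n\|\le\mu q_n\|w_n-y_n\|$. Since $\mu q_n\lambda_n/\lambda_{n+1}\to\mu<\mu'$, (3.2) follows. □

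**Lemma 3.2** *There is $c>0$ such that, for all large $n$,*

$$\Delta_n\ge c\,\big(\|w_n-y_n\|+\|w_n-z_n\|\big)^2.$$

*Proof* Take $n$ so large that (3.2) holds and $\delta q_n'\le\delta'$, and drop the index $n$. Since $\tau\mu'<1$, the triangle inequality in (3.2) gives $\|d\|\ge(1-\tau\mu')\|w-y\|$, and squaring (3.2) gives $\|d\|^2\le2\langle w-y,d\rangle$. Thus $\eta\ge\delta/2$ unless $d=0$. In either case $\eta>0$, and the vector $g=\eta d/\tau$ satisfies

$$\|g\|\ge\frac{\delta(1-\tau\mu')}{2\tau}\|w-y\|,\qquad\langle g,w-y\rangle=\frac{\tau}{\delta q'}\|g\|^2\ge\frac\tau{\delta'}\|g\|^2.\tag{3.3}$$

Next,

$$\langle w-z,z-p\rangle\ \ge\ \lambda\eta\langle v,z-p\rangle\ \ge\ \lambda\eta\langle v,z-y\rangle\ \ge\ \langle g,z-y\rangle.$$

The first inequality is Lemma 2.1 for $P_T$, where $p\in C\subset T$ by Lemma 2.1 for $P_C$. The second holds because $p\in M$. The third holds because $z\in T$, which reads $\langle d-\tau\lambda v,z-y\rangle\le0$. Therefore

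$$\begin{aligned}\Delta&=\|w-z\|^2+2\langle w-z,z-p\rangle\\&\ge\|w-z\|^2-2\langle g,w-z\rangle+2\langle g,w-y\rangle\ \ge\ \|w-z-g\|^2+\Big(\frac{2\tau}{\delta'}-1\Big)\|g\|^2.\end{aligned}$$

As $2\tau>\delta'$, both $\|g\|$ and $\|w-z-g\|$ are at most a fixed multiple of $\sqrt\Delta$. So are $\|w-z\|$ and, by (3.3), $\|w-y\|$. □

**Lemma 3.3** *If $\Delta_n\to0$ and $z_n\rightharpoonup\bar z$ along a subsequence, then $\bar z\in VI(C,A)$.*

*Proof* All limits are taken along the subsequence. By Lemma 3.2, $w_n-y_n\to0$ and $w_n,y_n\rightharpoonup\bar z$. In particular $\bar z\in C$. By Assumption 3.1(iii) we may suppose that $u_n\rightharpoonup u\in A(\bar z)$.

Let $Q$ be the orthogonal projection onto the span of $u$, and put

$$\hat w_n=w_n-Q(w_n-\bar z),\qquad\hat u_n=P_{A(\hat w_n)}(u_n).$$

Since $Q$ has rank at most one, $\hat w_n-w_n\to0$ strongly, and then $\hat u_n-u_n\to0$ by (2.1). By construction $\langle u,\hat w_n-\bar z\rangle=0$, so pseudomonotonicity gives $\langle\hat u_n,\hat w_n-\bar z\rangle\ge0$. Using this and Lemma 2.1 for $y_n$, we obtain for every $x\in C$

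$$\begin{aligned}\langle u_n,x-\bar z\rangle&=\langle u_n,x-y_n\rangle+\langle u_n,y_n-\hat w_n\rangle+\langle u_n,\hat w_n-\bar z\rangle\\&\ge\frac{\langle w_n-y_n,x-y_n\rangle}{\tau\lambda_n}+\langle u_n,y_n-\hat w_n\rangle+\langle u_n-\hat u_n,\hat w_n-\bar z\rangle.\end{aligned}$$

Each term in the last line pairs a bounded sequence with one tending strongly to zero. Hence $\langle u,x-\bar z\rangle\ge0$. □

We can now prove the theorem of [1].

**Theorem 3.1** *Under Assumptions 3.1–3.2, problem (1.1)–(1.2) has exactly one solution, and every sequence $\{x_n\}$ produced by Algorithm 3.1 converges strongly to it.*

*Proof* Put $t_n=\gamma\gamma_n$, $\kappa=\beta/2$ and $a_n=\|x_n-p\|^2$. Consider only $n$ so large that

$$\Delta_n\ge0,\qquad2L_2^2t_n\le\kappa,\qquad4\kappa t_n\le1,\qquad\epsilon_n\le\kappa t_n,$$

and define

$$b_n=2\langle F(p),p-z_n\rangle-\kappa\|z_n-p\|^2-\frac{\Delta_n}{2t_n}.$$

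We claim that $\limsup b_n\le0$. Otherwise $b_n\ge\varepsilon>0$ along a subsequence, that is,

$$\varepsilon+\kappa\|z_n-p\|^2+\frac{\Delta_n}{2t_n}\le2\langle F(p),p-z_n\rangle.\tag{3.4}$$

The right side is at most $2\|F(p)\|\|z_n-p\|$. So $z_n$ is bounded along this subsequence, and then so is $\Delta_n/t_n$. Thus $\Delta_n\to0$ and, after a further extraction, $z_n\rightharpoonup\bar z$. Lemma 3.3 gives $\bar z\in VI(C,A)\subset M$. But (3.4) gives $2\langle F(p),p-\bar z\rangle\ge\varepsilon$, contradicting (3.1). This proves the claim.

By strong monotonicity and the bound $\|F(z_n)\|^2\le2L_2^2\|z_n-p\|^2+2\|F(p)\|^2$,

$$\begin{aligned}a_{n+1}&=\|z_n-p\|^2-2t_n\langle F(z_n),z_n-p\rangle+t_n^2\|F(z_n)\|^2\\&\le(1-3\kappa t_n)\|z_n-p\|^2+2t_n\langle F(p),p-z_n\rangle+2t_n^2\|F(p)\|^2\\&\le(1-2\kappa t_n)\|w_n-p\|^2+t_nb_n+2t_n^2\|F(p)\|^2.\end{aligned}$$

The last line uses $\|z_n-p\|^2=\|w_n-p\|^2-\Delta_n$ and $1-2\kappa t_n\ge1/2$. Since $\|w_n-x_n\|\le\epsilon_n$, we also have

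$$\|w_n-p\|^2\le(\sqrt{a_n}+\epsilon_n)^2\le(1+\epsilon_n)(a_n+\epsilon_n).$$

As $(1-2\kappa t_n)(1+\epsilon_n)\le1-\kappa t_n$, it follows that

$$a_{n+1}\le(1-\kappa t_n)a_n+t_n\Big(b_n+\frac{\epsilon_n}{t_n}+2t_n\|F(p)\|^2\Big).\tag{3.5}$$

By the claim and Assumption 3.2(i), Lemma 2.2 applies with $s_n=\kappa t_n$. Hence $x_n\to p$.

Now $w_n\to p$, and $\Delta_n\ge0$ forces $z_n\to p$ and $\Delta_n\to0$. Lemma 3.3 shows that $p\in VI(C,A)$, so $p$ solves (1.2) by (3.1). If $p'$ is also a solution, then adding the inequalities (1.2) for $p$ and $p'$ gives $\beta\|p-p'\|^2\le0$. □

**Remark 3.1** We compare this argument with the proof in [1].

- Lemma 3.3 replaces [1, Lemma 3.2]. That proof separates cases according to whether $u_n$ or its limit vanishes, perturbs each test point, and then takes a second limit along a segment. The element of $A(\bar z)$ so obtained is chosen after the test point $x$, and a further argument is needed to make it independent of $x$, as (1.1) demands. Here one limit is taken, and $u$ is fixed before $x$.
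- The square-root contraction estimate and the boundedness argument in [1, (3.35)–(3.39)] are not needed. Neither is the second recursion [1, (3.42)], nor the Saejung–Yotkaew lemma.
- The convergence of the step sizes and the unique solvability of the bilevel problem are quoted in [1]. Both are proved here, the latter without first showing that $VI(C,A)$ is closed and convex.

**Remark 3.2** Several ingredients are due to others.

- Lemma 3.1 is the step-size argument of Liu and Yang [17]. Lemma 3.2 condenses the projection and contraction estimate of [3, 5, 6] and [1, Lemmas 3.1 and 3.3].
- Working with the Minty set $M$ is a familiar device; see, for example, [18].
- Making a small perturbation so that pseudomonotonicity applies goes back at least to [10]. The change in Lemma 3.3 is to perturb the iterate, in the fixed direction $u$. The resulting inequality $\liminf\langle u_n,w_n-\bar z\rangle\ge0$ is familiar from pseudomonotonicity in the sense of Brezis [19].
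- Placing a residual divided by the step size in the remainder of Lemma 2.2 is a known idea, which we recall from the literature on split problems; compare [20]. Here the additional term $-\kappa\|z_n-p\|^2$ makes a prior bound on the iterates unnecessary.

## 4 Conclusions

We have reproved the main theorem of [1] under its original Assumptions 3.1–3.2 and for its full range of parameters. The proof consists of a descent estimate, a projection onto $\bar z+u^\perp$, and the recursion (3.5). Beyond elementary Hilbert space facts, it quotes only the contraction principle. Inertia enters solely through the bound $\|w_n-x_n\|\le\epsilon_n$, so the theorem also holds for any choice of $w_n$ satisfying that bound. The algorithm is unchanged, and its numerical performance is reported in [1].
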